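# How much precision does nonlinear approximation by Gaussian networks need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider Gaussian networks $\sum_{k=1}^N a_k\exp(-|x-x_k|^2)$ on $\mathbb R^s$, $N\ge3$. The centers are chosen in any manner and then moved by independent errors, uniformly distributed in $[-\delta,\delta]^s$, $0<\delta\le1$. The coefficients are chosen afterwards, without restriction. Put $n=\min\{N,(N\log^{s-1}(N/\delta))^{1/s}\}$. We prove that, with probability at least $1-e^{-n}$, all these networks satisfy a Bernstein inequality of order $\sqrt n$ in $L^p$, $1\le p\le\infty$. On the same event, a fixed linear operator of rank $\mathcal O(n^s)$ approximates every $f\in L^p$ as well as the networks do, up to a constant factor, the norm of $f$ outside the ball of radius $\sqrt n$, and an exponentially small term. No separation of the centers is assumed. For large $N$ and $\delta\le N^{-6}$, both orders are best possible. A version with a larger logarithmic factor holds on a cube for multiquadric, logistic and other nondegenerate analytic networks with parameters in a fixed box.

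## 1 Introduction

Let $s,N\ge1$ be integers. A Gaussian network with $N$ neurons is a linear combination of $N$ functions $\exp(-|\cdot-x_k|^2)$ with centers $x_k\in\mathbb R^s$. When the centers are adapted to the target function, approximation by such networks is nonlinear. We ask how much this nonlinearity is worth.

Mhaskar [8] measured the cost of a network by the reciprocal of the minimal separation of its centers. He proved that, for a target function with suitable decay, any polynomial rate of approximation by networks is also attained by weighted polynomials, and hence by a linear process. He predicted that the same would be true when the cost is the number of neurons. He also noted that this conflicts with reports that it pays to stack centers near the singularities of the target.

The linear construction in [8] uses about $M^s$ neurons to reproduce the weighted polynomials of degree $M$, whose frequencies are of order $\sqrt M$. The prediction therefore calls for a Bernstein inequality
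$$\|\partial_j g\|_p\le CN^{1/(2s)}\|g\|_p \tag{1.1}$$
for networks $g$ with $N$ neurons. Erdélyi [4] proved this for $s=1$. Mhaskar [9] proved a multivariate inequality in terms of the minimal separation. For $s\ge2$, Erdélyi's theorem, applied on lines, gives only the factor $\sqrt N$. This factor is attained by networks with collinear centers; see [15] for a recent use of such examples. Thus (1.1) is false for $s\ge 2$.

In this paper we show that any substantial failure of the prediction requires centers placed with extreme precision, and we determine the exact trade-off. Suppose that the centers can be realized only to within $\delta$, and let $L=\log(N/\delta)$. For decaying targets, we prove that $N$ adaptively placed neurons can then be replaced by one fixed linear space whose dimension is of the order
$$N\,\min(L,N)^{s-1}. \tag{1.2}$$
For $\delta\le N^{-6}$, no smaller order suffices. In particular, if $\delta$ is any fixed negative power of $N$, the prediction holds in every dimension up to a logarithmic factor. For $s\ge2$, a gain of $N^\epsilon$ over the linear process requires $L$ to be at least of the order $N^{\epsilon/(s-1)}$.

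Perturbing a worst case configuration at random is the idea of smoothed analysis, due to Spielman and Teng [12]. We perturb only the centers. The coefficients are recomputed afterwards, and may be arbitrarily large and arbitrarily precise. As in [8], the results concern individual functions. The width of the Gaussians is fixed; with unrestricted widths one obtains the nonlinear rates of wavelet approximation [5].

The results are stated in Section 2. The converse theorem is proved in Section 3, and the direct theorem and the lower bounds in Section 4. Other analytic networks are treated in Section 5.

## 2 Main Results

For $z,w\in\mathbb C^s$, we write $|z|$ for the Euclidean norm, $|z|_\infty$ for the maximum norm, and $z\cdot w=\sum z_jw_j$. Functions and coefficients are complex valued. The norm of $L^p(S)$ is $\|\cdot\|_{p,S}$, and $S$ is omitted if $S=\mathbb R^s$. We write $\operatorname{dist}(p;f,V)=\inf_{g\in V}\|f-g\|_p$. The class of polynomials of total degree at most $M$ is $\Pi_M$, and $W\Pi_M=\{Pe^{-|\cdot|^2}:P\in\Pi_M\}$. This weight is a dilate of the one in [8].

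For $X=(x_1,\dots,x_N)\in(\mathbb R^s)^N$, let $\mathbb G(X)$ be the span of the functions $\exp(-|\cdot-x_k|^2)$. For $Y\in(\mathbb R^s)^N$, we equip the cube
$$\mathcal Q(Y,\delta)=\{X:\ |x_k-y_k|_\infty\le\delta,\ 1\le k\le N\}$$
with normalized Lebesgue measure. Throughout, $N\ge3$, $0<\delta\le1$, and
$$L=\log(N/\delta),\qquad n=n(N,\delta)=\min\{N,(NL^{s-1})^{1/s}\}. \tag{2.1}$$
Note that $\max(\log N,N^{1/s})\le n\le N$. The decay of the target function enters through
$$\mathcal R_n(p;f)=\|f\|_{p,\{|x|>\sqrt n\}}+e^{-n}\|f\|_p .$$

Unless stated otherwise, $c,C,C_1,\dots$ are positive constants depending only on $s$. The values of $c$ and $C$ may change between occurrences. "Large $N$" means $N\ge N_0(s)$.

Our main result is the following converse theorem.

**Theorem 2.1** *There are a constant $A=A(s)$ and linear operators $T_n$ with values in $W\Pi_{An}$, depending only on $n$ and $s$, with the following property. Let $Y\in(\mathbb R^s)^N$ be arbitrary and $n=n(N,\delta)$. For all $X\in\mathcal Q(Y,\delta)$ outside a set of probability at most $e^{-n}$, and all $1\le p\le\infty$,*
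$$\|\partial_jg\|_p\le A\sqrt n\,\|g\|_p,\qquad g\in\mathbb G(X),\ 1\le j\le s, \tag{2.2}$$
*and*
$$\|f-T_nf\|_p\le A\{\operatorname{dist}(p;f,\mathbb G(X))+\mathcal R_n(p;f)\},\qquad f\in L^p(\mathbb R^s). \tag{2.3}$$

The points $y_k$ may depend on $f$, may coincide, and may lie anywhere. Since $n\le N$, letting $\delta\to0$ in (2.2) recovers Erdélyi's inequality for first derivatives and $p\ge1$.

For a statement without probability, we define the *degree of approximation with tolerance $\delta$* by
$$\sigma_{N,\delta}(p;f)=\inf_{Y}\ \sup_{X\in\mathcal Q(Y,\delta)}\operatorname{dist}(p;f,\mathbb G(X)).$$
Here $\delta$ is the error that the centers can withstand. It is not the length of their description. Every cube $\mathcal Q(Y,\delta)$ contains a nonexceptional $X$, so that
$$\|f-T_nf\|_p\le A\{\sigma_{N,\delta}(p;f)+\mathcal R_n(p;f)\}. \tag{2.4}$$

The corresponding direct theorem is the following. For unperturbed centers, it is essentially contained in [8].

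**Theorem 2.2** *If $N$ is large, $\delta\le N^{-2}$, $1\le p\le\infty$ and $f\in L^p(\mathbb R^s)$, then*
$$\sigma_{N,\delta}(p;f)\le\operatorname{dist}(p;f,W\Pi_{cN^{1/s}})+e^{-cN^{1/s}}\|f\|_p .$$

Together, these theorems give an equivalence in terms of the number of neurons.

**Corollary 2.1** *Let $1\le p\le\infty$, $\beta>0$, and let $f\in L^p(\mathbb R^s)$ satisfy $\|f\|_{p,\{|x|>t\}}=\mathcal O(t^{-\beta})$. Let $\delta_N\le N^{-2}$ and $\log(1/\delta_N)=N^{o(1)}$. The following are equivalent.*

(a) *$\sigma_{N,\delta_N}(p;f)=\mathcal O(N^{-\gamma/(2s)})$ for every $\gamma<\beta$.*

(b) *$\operatorname{dist}(p;f,W\Pi_M)=\mathcal O(M^{-\gamma/2})$ for every $\gamma<\beta$.*

The next theorem shows that (2.1), including the power of $L$, cannot be improved, even if weighted polynomials are replaced by any other linear space.

**Theorem 2.3** *Let $N$ be large, $\delta\le N^{-6}$, $n=n(N,\delta)$ and $1\le p\le\infty$.*

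(a) *There exists $Y$ such that, for every $X\in\mathcal Q(Y,\delta)$, some nonzero $g\in\mathbb G(X)$ satisfies $\|\partial_1g\|_p\ge c\sqrt n\,\|g\|_p$.*

(b) *Let $B\ge1$, and let $V$ be a subspace of $L^p(\mathbb R^s)$ such that*
$$\operatorname{dist}(p;f,V)\le B\{\sigma_{N,\delta}(p;f)+\mathcal R_n(p;f)\},\qquad f\in L^p(\mathbb R^s).$$
*If $N\ge N_0(s,B)$, then $\dim V\ge cn^s$.*

Finally, we consider other activation functions. Let $I=[-1,1]^s$, let $\mathcal P\subset\mathbb R^d$ be a compact box with nonempty interior, and let $\Phi(x,w)$ be real analytic near $I\times\mathcal P$. We call $\Phi$ *nondegenerate* if there is a constant $A_0$ such that, for every integer $k\ge2$, one can find $\binom{k+s}{s}$ functions $u_i=\partial_w^{\alpha_i}\Phi(\cdot,v_i)$, with $|\alpha_i|\le k$ and $v_i\in\mathcal P$, satisfying
$$\max_i|a_i|\le k^{A_0k}\Big\|\sum_i a_iu_i\Big\|_{1,I}\qquad\text{for all scalars } a_i. \tag{2.5}$$
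In Section 5 we verify this for Gaussians and generalized multiquadrics. We also verify it for logistic, hyperbolic tangent and sine networks when $\mathcal P$ allows the zero weight vector.

**Theorem 2.4** *Let $\Phi$ be nondegenerate. Let $w_1,\dots,w_N$ be independent random points of $\mathcal P$ with densities bounded by $\delta^{-d}$, and let $V$ be the span of the functions $\Phi(\cdot,w_j)$. With probability at least $1-1/N$, for all $1\le p\le\infty$ and $f\in L^p(I)$,*
$$\inf_{P\in\Pi_M}\|f-P\|_{p,I}\le\inf_{g\in V}\|f-g\|_{p,I}+e^{-N^{1/s}}\|f\|_{p,I},\qquad M=CN^{1/s}L^2,$$
*where $C$ depends only on $\Phi$ and $\mathcal P$.*

Here $\dim\Pi_M=\mathcal O(NL^{2s})$. We do not claim that this power of $L$ is sharp.

## 3 Proof of the converse theorem

### 3.1 Ideas behind the proof

The proof in [8] starts from a bound on the coefficients of a network. Such a bound cannot give (2.1): already for $s=1$, the coefficients of a network of norm one may blow up as $\delta\to0$, while $n=N$. We work instead with holomorphic functions that vanish at the centers, since clustering does them no harm.

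In Section 3.2, we construct bounded functions of this kind that are not too small anywhere on a surface surrounding the centers. A matrix Blaschke product gives such a function at a typical point. A coupling turns this into an estimate of the expectation at a prescribed point. Talagrand's inequality then makes the estimate hold at all points simultaneously.

In Section 3.3, these functions are glued into a weight with logarithmic poles at the centers. Hörmander's theorem with this weight shows that the networks contain almost no frequencies beyond $C\sqrt n$. The use of a singular weight to force zeros goes back to Bombieri [3]. The proof is completed in Section 3.4.

### 3.2 Holomorphic functions vanishing at perturbed points

Let $\Delta_r=\{z\in\mathbb C^s:|z|_\infty<r\}$ and $\Gamma=\{z:|z|_\infty=2\}$. In this subsection,
$$0<\eta\le1/4,\qquad \ell=\log(e/\eta),\qquad \lambda\ge\min\{N,(N\ell^{s-1})^{1/s}\}. \tag{3.1}$$

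**Proposition 3.1** *Let $X$ consist of at most $N$ independent random points $x_k$, uniformly distributed in the cubes $Q_k=y_k+[-\eta,\eta]^s$, where $y_k\in[-1/2,1/2]^s$. With probability at least $1-e^{-2\lambda}$, there are finitely many holomorphic functions $F_i$ on $\Delta_3$ such that $|F_i|\le1$, $F_i=0$ on $X$, and*
$$\max_i|F_i(z)|\ge e^{-C_1\lambda},\qquad z\in\Gamma .$$

For $a\in[-1,1]$, put $b_a(\zeta)=4(\zeta-a)/(16-a\zeta)$. Then
$$|b_a(\zeta)|\le1\quad(|\zeta|\le4),\qquad |b_a(\zeta)|\ge 2/9>e^{-2}\quad(|\zeta|=2). \tag{3.2}$$
The first lemma uses the matrix factors of Potapov [10].

**Lemma 3.1** *Let $a_1,\dots,a_N\in[-1,1]$, $h_1,\dots,h_N\in\mathbb C^D$ and $|\zeta_0|=2$. There is a holomorphic map $\mathbf f:\{|\zeta|<4\}\to\mathbb C^D$ such that $|\mathbf f|\le1$, $\langle\mathbf f(a_k),h_k\rangle=0$ for all $k$, and $|\mathbf f(\zeta_0)|\ge e^{-2N/D}$.*

PROOF. Let $\Theta_0=\mathrm{Id}$ and $\Theta_k=\Theta_{k-1}(\mathrm{Id}-P_k+b_{a_k}P_k)$, where $P_k$ is an orthogonal projection of rank one whose range contains $\Theta_{k-1}(a_k)^*h_k$. Then $\Theta_k(a_k)^*h_k=0$, and hence $\Theta_N(a_k)^*h_k=0$.

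By (3.2), $\Theta_N(\zeta)$ is a contraction and $|\det\Theta_N(\zeta_0)|\ge e^{-2N}$. So some unit vector $v$ satisfies $|\Theta_N(\zeta_0)v|\ge e^{-2N/D}$. We take $\mathbf f=\Theta_Nv$. □

**Lemma 3.2** *Let $X\subset[-1,1]^s$ have at most $N$ points, and let $z\in\Gamma$ with $|z_1|=2$. Let $t$ be uniformly distributed in $\{0\}\times[-\eta,\eta]^{s-1}$. There is a holomorphic function $F$ on $\Delta_4$ such that $|F|\le1$, $F=0$ on $X$, and*
$$\mathbb E_t\log|F(z+t)|\ge-C\lambda .$$

PROOF. Write $\zeta=(\zeta_1,\zeta')$, and put $\nu=\lfloor(N/\ell)^{1/s}\rfloor$ and $D=(\nu+1)^{s-1}$. We look for $F$ in the form
$$F(\zeta)=D^{-1/2}\sum_{\beta\in\{0,\dots,\nu\}^{s-1}}f_\beta(\zeta_1)\Big(\frac{\zeta'-z'}6\Big)^\beta .$$
For $x\in X$, the equation $F(x)=0$ is one linear condition on the value of $\mathbf f=(f_\beta)$ at the first coordinate of $x$. We choose $\mathbf f$ by Lemma 3.1 with $\zeta_0=z_1$. Then $|F|\le1$ on $\Delta_4$, by the Schwarz inequality. The polynomial $P(u)=F(z_1,z'+\eta u)$ has degree at most $\nu$ in each variable. One of its coefficients has modulus at least
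$$D^{-1}e^{-2N/D}(\eta/6)^{(s-1)\nu}.$$

For every $\rho\in\mathbb C$, we have $\frac12\int_{-1}^1\log|u-\rho|\,du\ge\log(1+|\rho|)-C$. Also, each coefficient of $a\prod(u-\rho_i)$ has modulus at most $|a|\prod(1+|\rho_i|)$. So the mean over $[-1,1]$ of the logarithm of the modulus of a univariate polynomial of degree at most $\nu$ is at least $\log|\gamma|-C\nu$, where $\gamma$ is any of its coefficients. Applying this to $P$ one variable at a time, and using $\log D\le(s-1)\nu$, we get
$$\mathbb E_t\log|F(z+t)|\ge-2N/D-C\nu\ell .$$
If $\ell>N$, then $\nu=0$ and $N\le\lambda$. If $\ell\le N$, then both $N/D$ and $\nu\ell$ are at most $(N\ell^{s-1})^{1/s}\le\lambda$. □

We also need Talagrand's inequality for control by several points [13, Theorem 3.1.1]. Its use for subadditive functions follows Schechtman [11].

**Lemma 3.3** *Let $\mathbb P$ be a product probability measure on a finite product of cubes, $\mathcal A$ a compact subset of this product, and $q\ge2$ an integer. Let $H(X)$ be the minimum, over $X^1,\dots,X^q\in\mathcal A$, of the number of indices $k$ with $x_k\notin\{x_k^1,\dots,x_k^q\}$. Then $\mathbb P(H\ge r)\le q^{-r}\,\mathbb P(\mathcal A)^{-q}$ for $r>0$.*

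PROOF OF PROPOSITION 3.1. For $z\in\Gamma$ and a finite set $S\subset\Delta_3$, put
$$\omega(z,S)=-\log\max\{|F(z)|:\ F\text{ holomorphic on }\Delta_3,\ |F|\le1,\ F=0\text{ on }S\}.$$
By Montel's theorem, the maximum exists and $\omega$ is lower semicontinuous in $z$ and the points of $S$. It increases with $S$. By multiplying functions, and by (3.2),
$$\omega(z,S\cup S')\le\omega(z,S)+\omega(z,S'),\qquad \omega(z,\{x\})\le2\quad(x\in[-1,1]^s). \tag{3.3}$$

*Step 1: the expectation.* Fix $z\in\Gamma$. After permuting coordinates, $|z_1|=2$. Let $\tilde X$ consist of independent points $\tilde x_k$, uniform in the doubled cubes $y_k+[-2\eta,2\eta]^s\subset[-1,1]^s$. If $F$ is given by Lemma 3.2 for $\tilde X$, then $F(\cdot+t)$ is bounded by 1 on $\Delta_3$ and vanishes on $\tilde X-t$. Hence, for every $\tilde X$,
$$\mathbb E_t\,\omega(z,\tilde X-t)\le C\lambda. \tag{3.4}$$

Now fix $t$. The point $\tilde x_k-t$ falls in $Q_k$ with probability $2^{-s}$, and is then uniform in $Q_k$. Color the points of $X$ independently and uniformly with $2^s$ colors. Each color class has the same distribution as the set $\{\tilde x_k-t:\ \tilde x_k-t\in Q_k\}$. By (3.3) and monotonicity,
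$$\mathbb E\,\omega(z,X)\le2^s\,\mathbb E\,\omega(z,\tilde X-t).$$
Averaging over $t$ and using (3.4), we obtain $\mathbb E\,\omega(z,X)\le C_2\lambda$.

*Step 2: the tail.* The compact set $\mathcal A=\{X:\omega(z,X)\le2C_2\lambda\}$ has probability at least $1/2$. If $H(X)<r$, then $X$ is covered by $q$ configurations from $\mathcal A$ and fewer than $r$ single points. In that case (3.3) gives $\omega(z,X)\le2qC_2\lambda+2r$. By Lemma 3.3,
$$\mathbb P(\omega(z,X)>3r)\le2^qq^{-r},\qquad r\ge2qC_2\lambda. \tag{3.5}$$

*Step 3: all points of $\Gamma$.* Choose a net in $\Gamma$ of mesh $e^{-3r}/(2s)$ in the maximum norm, with at most $Ce^{6sr}$ points. Take $q=\lceil e^{6s+2}\rceil$ and $r=C_3\lambda$ with $C_3$ large. By (3.5), the probability that $\omega(z,X)>3r$ at some point of the net is at most $C2^qe^{-2r}\le e^{-2\lambda}$.

Otherwise, let $F_i$ be the extremal functions for the points of the net. Cauchy's estimate gives $|F_i(z)-F_i(z')|\le s|z-z'|_\infty$ on $\overline{\Delta_2}$. Hence $\max_i|F_i|\ge e^{-3r}/2$ on $\Gamma$. □

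### 3.3 Frequency localization of networks

For $w\in\mathbb C^s$, let
$$\psi_w(x)=(2/\pi)^{s/4}\exp(-|x|^2+2x\cdot w-w\cdot w/2),\qquad x\in\mathbb R^s.$$
For $z=a+ib$ with $a,b\in\mathbb R^s$, we define the wave packet
$$e_z(x)=e^{-|z|^2/2}\psi_{\bar z}(x)=(2/\pi)^{s/4}\exp(-|x-a|^2-2ib\cdot x+ia\cdot b).$$
The map $w\mapsto\psi_w$ is entire with values in each $L^p$, and
$$\|e_z\|_p\le C,\qquad\|\psi_w\|_p\le Ce^{|w|^2/2},\qquad\int\psi_w\psi_{w'}\,dx=e^{w\cdot w'}. \tag{3.6}$$

Let $\mathcal F$ be the Hilbert space of entire functions with $\|F\|_{\mathcal F}^2=\pi^{-s}\int_{\mathbb C^s}|F|^2e^{-|\zeta|^2}<\infty$. The Bargmann transform $\mathcal Bf(\zeta)=\int f\psi_\zeta\,dx$ is a unitary map of $L^2(\mathbb R^s)$ onto $\mathcal F$ [1]. It sends $e_z$ to $\kappa_z(\zeta)=\exp(\zeta\cdot\bar z-|z|^2/2)$, and $\langle F,\kappa_z\rangle=e^{-|z|^2/2}F(z)$. In particular,
$$\|f\|_2^2=\pi^{-s}\int_{\mathbb C^s}|\langle f,e_z\rangle|^2dz. \tag{3.7}$$
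Given $X$, we write $d(z)=\min_k|z-x_k|$.

**Proposition 3.2** *There is a constant $K=K(s)\ge11$ such that, with $m=K\sqrt n$, the following holds for every $Y$ and all $X\in\mathcal Q(Y,\delta)$ outside a set of probability at most $e^{-n}$:*
$$|\langle g,e_z\rangle|\le e^{-d(z)^2/50}\|g\|_p,\qquad g\in\mathbb G(X),\quad d(z)\ge m,\quad1\le p\le\infty. \tag{3.8}$$

We first construct the weight.

**Lemma 3.4** *Outside a set of probability at most $e^{-n}$, there is a function $U\le0$ on $\mathbb C^s$ such that:*

(i) *$U+|z|^2/2$ is plurisubharmonic;*

(ii) *$U(z)=0$ if $d(z)\ge C_4\sqrt n$;*

(iii) *$e^{-U}$ is not integrable in any neighborhood of any $x_k$.*

PROOF. We begin in the setting of Proposition 3.1. Let $v=\max_i\log|F_i|$. Fix a smooth function $\varrho\le0$ that equals $-2$ on $\overline{\Delta_2}$ and vanishes outside $\Delta_{5/2}$. Define
$$u=\begin{cases}v&\text{on }\Delta_2,\\ \max(v,C_1\lambda\varrho)&\text{on }\Delta_3\setminus\Delta_2,\\ 0&\text{elsewhere.}\end{cases}$$
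Near $\Gamma$ we have $v>C_1\lambda\varrho$, so that $u=v$ there. Outside $\Delta_{5/2}$ we have $u=0$. Since $\varrho+C|z|^2$ is plurisubharmonic, so is $u+C\lambda|z|^2$. Moreover, $u\le0$, and $u(z)\le\log|z-x|+C$ near each of the given points $x$.

Now let $R=K_0\sqrt n$, where $K_0\ge4$ will be chosen below. Group the indices $k$ according to the cube $a+[-R/2,R/2)^s$, $a\in R\mathbb Z^s$, that contains $y_k$. For each nonempty group, we apply Proposition 3.1 to the points $(x_k-a)/R$, with $\eta=\delta/R$. Since $\ell\le(2+\log K_0)L$, the choice $\lambda=(2+\log K_0)n$ satisfies (3.1). The probability that some group fails is at most $Ne^{-2\lambda}\le e^{-n}$.

If no group fails, let $u_a$ be the function constructed above for the group $a$, and put
$$U(z)=2s\sum_a u_a((z-a)/R).$$
Near any point, at most $6^s$ terms are nonzero. Hence $U+C\lambda R^{-2}|z|^2$ is plurisubharmonic, with $C$ independent of $K_0$. Since $\lambda R^{-2}=(2+\log K_0)K_0^{-2}$, we can fix $K_0$ so that (i) holds. Property (ii) holds with $C_4=4\sqrt sK_0$. Finally, $e^{-U}\ge\mathrm{const}\cdot|z-x_k|^{-2s}$ near $x_k$, which gives (iii). □

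We use Hörmander's theorem [6, Theorem 2.2.1′] in the following form.

**Lemma 3.5** *Suppose that $\varphi-|\zeta|^2/2$ is plurisubharmonic on $\mathbb C^s$. Let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$. Then there is a function $h$ such that $\bar\partial h=\alpha$ and $\int|h|^2e^{-\varphi}\le4\int|\alpha|^2e^{-\varphi}$.*

PROOF OF PROPOSITION 3.2. Let $U$ be as in Lemma 3.4, $K\ge2C_4$, and $d=d(z)\ge m$. Choose a smooth function $0\le\chi\le1$ that equals 1 for $|\zeta-z|\le d/4$, vanishes for $|\zeta-z|\ge d/2$, and satisfies $|\nabla\chi|\le C$. Then $U=0$ on the support of $\chi$.

We apply Lemma 3.5 with $\varphi=|\zeta|^2+U$ and $\alpha=\kappa_z\bar\partial\chi$. Since $|\kappa_z(\zeta)|^2e^{-|\zeta|^2}=e^{-|\zeta-z|^2}$,
$$\int|h|^2e^{-|\zeta|^2}\le\int|h|^2e^{-\varphi}\le C\int_{|\zeta-z|\ge d/4}e^{-|\zeta-z|^2}\le Ce^{-d^2/20}.$$
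The function $F=\chi\kappa_z-h$ is entire, and $\|F-\kappa_z\|_{\mathcal F}\le Ce^{-d^2/40}$. Near $x_k$ we have $F=-h$, so (iii) forces $F(x_k)=0$. If $g\in\mathbb G(X)$, then $\mathcal Bg$ is a combination of the $\kappa_{x_k}$, and is therefore orthogonal to $F$. Thus
$$|\langle g,e_z\rangle|=|\langle\mathcal Bg,\kappa_z-F\rangle|\le Ce^{-d(z)^2/40}\|g\|_2,\qquad d(z)\ge m. \tag{3.9}$$

To replace $\|g\|_2$ by $\|g\|_p$, we use (3.7). We apply $|\langle g,e_z\rangle|\le C\|g\|_p$ where $d(z)<m$, and (3.9) elsewhere. This gives
$$\|g\|_2^2\le CNm^{2s}\|g\|_p^2+CNe^{-m^2/30}\|g\|_2^2 .$$
Recall that $N\le e^n=e^{m^2/K^2}$. For large $K$, it follows that
$$\|g\|_2\le C\sqrt N\,m^s\|g\|_p .$$
We substitute this in (3.9) and increase $K$ so that $C\sqrt Nm^s\le e^{m^2/200}$. This proves (3.8). □

### 3.4 Proof of Theorem 2.1

Let $X$ satisfy (3.8). For $f\in L^p$, put
$$G_f(x,\xi)=(2\pi)^{-s}\int f(y)e^{-|x-y|^2}e^{i\xi\cdot(x-y)}dy .$$
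Then $|G_f(x,\xi)|=C|\langle f,e_{x-i\xi/2}\rangle|$. Let $g\in\mathbb G(X)$. Fourier inversion, applied to $y\mapsto g(y)e^{-|x-y|^2}$ and its derivatives at $y=x$, gives
$$g(x)=\int G_g(x,\xi)\,d\xi,\qquad\partial_jg(x)=\int i\xi_jG_g(x,\xi)\,d\xi. \tag{3.10}$$
We have $d(x-i\xi/2)^2=d(x)^2+|\xi|^2/4$. Hence (3.8) implies
$$\int_{|\xi|\ge2m}(1+|\xi|)|G_g(x,\xi)|\,d\xi\le Ce^{-m^2/60}\|g\|_p\sum_ke^{-|x-x_k|^2/50}. \tag{3.11}$$
The $L^p$ norm of the right hand side is at most $CNe^{-m^2/60}\|g\|_p\le Ce^{-n}\|g\|_p$.

Fix a smooth function $\phi$ on $\mathbb R^s$ that equals 1 for $|\xi|\le2$ and vanishes for $|\xi|\ge3$. Define
$$\Lambda f(x)=\int\phi(\xi/m)G_f(x,\xi)\,d\xi,\qquad\Lambda_jf(x)=\int i\xi_j\phi(\xi/m)G_f(x,\xi)\,d\xi .$$
These are convolutions with $m^s\check\phi(mx)e^{-|x|^2}$ and $m^{s+1}(\partial_j\check\phi)(mx)e^{-|x|^2}$, where $\check\phi$ is the inverse Fourier transform of $\phi$. Their norms on $L^p$ are therefore at most $C$ and $Cm$. By (3.10) and (3.11),
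$$\|g-\Lambda g\|_p+\|\partial_jg-\Lambda_jg\|_p\le Ce^{-n}\|g\|_p. \tag{3.12}$$
This proves (2.2).

Next, let $g$ be a best approximation to $f$ from $\mathbb G(X)$, so that $\|g\|_p\le2\|f\|_p$. Let $f_0$ equal $f$ on $\{|x|\le\sqrt n\}$ and vanish elsewhere. By (3.12),
$$\begin{aligned}\|f-\Lambda f_0\|_p&\le C\|f-g\|_p+\|g-\Lambda g\|_p+C\|f-f_0\|_p\\&\le C\{\operatorname{dist}(p;f,\mathbb G(X))+\mathcal R_n(p;f)\}.\end{aligned} \tag{3.13}$$
The function $x\mapsto e^{-|x-y|^2+i\xi\cdot(x-y)}$ is a multiple of $e_{y-i\xi/2}$ by a factor of constant modulus. Consequently,
$$\Lambda f_0=\int_{|z|\le2m}\gamma_f(z)e_z\,dz,\qquad\int|\gamma_f|\le Cm^{2s}\|f\|_p,$$
where $\gamma_f$ depends linearly on $f$.

As in [8], we finish by expanding in the center. Let $M=\lceil20m^2\rceil$. Let $P_z$ be the value at $\tau=1$ of the Taylor polynomial of degree $M$, about $\tau=0$, of $\tau\mapsto e^{-|z|^2/2}\psi_{\tau\bar z}$. Then $P_z\in W\Pi_M$. For $|z|\le2m$, Cauchy's estimates on $|\tau|=2$ and (3.6) give
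$$\|e_z-P_z\|_p\le C2^{-M}e^{2|z|^2}\le Ce^{-5m^2}.$$
We define $T_nf=\int_{|z|\le2m}\gamma_f(z)P_z\,dz$. This operator depends only on $n$ and $s$, and $\|\Lambda f_0-T_nf\|_p\le Ce^{-n}\|f\|_p$. Together with (3.13), this proves (2.3). □

## 4 Proof of the direct theorem and the lower bounds

Theorems 2.2 and 2.3 both follow from one construction on a grid, whose sides may have very different lengths.

**Lemma 4.1** *There is a constant $c_0=c_0(s)\in(0,1)$ with the following property. Let $r\ge1$, $0<\epsilon_j\le r$, and let $\nu_j\ge0$ be integers, $1\le j\le s$. There is a configuration $Y$ of $\prod(2\nu_j+1)$ points such that, if*
$$\delta\le c_0\min_j\epsilon_j(\nu_j+1)^{-2},\qquad X\in\mathcal Q(Y,\delta),$$
*and $w\in\mathbb C^s$ satisfies $|w_j|\le\epsilon_j$ for all $j$, then for $1\le p\le\infty$,*
$$\operatorname{dist}(p;\psi_w,\mathbb G(X))\le e^{Cr^2}\,3^{\nu_1+\dots+\nu_s}\sum_{j=1}^s\Big(\frac{\epsilon_j}{6^sr}\Big)^{\nu_j+1}. \tag{4.1}$$

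PROOF. Let $Y$ be the product of the sets $\{\epsilon_j\cos(i\pi/(2\nu_j)):0\le i\le2\nu_j\}$, where we take $\{0\}$ if $\nu_j=0$. Let $S=\prod[-\epsilon_j,\epsilon_j]$, and let $P$ be a polynomial of degree at most $\nu_j$ in the $j$-th variable.

Bernstein's inequality for trigonometric polynomials, applied in each variable, gives $\|P\|_{\infty,S}\le(1-\pi/4)^{-s}\max_Y|P|$. Markov's inequality gives $\|\partial_jP\|_{\infty,S}\le\nu_j^2\epsilon_j^{-1}\|P\|_{\infty,S}$. Up to a constant factor, the latter bound persists on the box whose sides are enlarged by the factors $1+(\nu_j+1)^{-2}$. So moving a point of $Y$ by at most $\delta$ in each coordinate changes $P$ by at most $Cc_0\|P\|_{\infty,S}$. For small $c_0$, we conclude that
$$\|P\|_{\infty,S}\le C\max_X|P|. \tag{4.2}$$

By the Hahn–Banach theorem, it suffices to estimate $F(w)=\theta(\psi_w)$, where $\theta$ is a functional of norm 1 on $L^p$ that annihilates $\mathbb G(X)$. This function is entire, vanishes on $X$, and satisfies $|F(w)|\le Ce^{|w|^2/2}$.

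Let $P$ be its Taylor polynomial at the origin with coordinate degrees $\nu_j$. Cauchy's estimates on the polydisc of radius $2\cdot6^sr$ give
$$|F(w)-P(w)|\le E:=e^{Cr^2}\sum_j\Big(\frac{\epsilon_j}{6^sr}\Big)^{\nu_j+1}\qquad\text{if }|w_j|\le2\epsilon_j\text{ for all }j.$$
Thus $|P|\le E$ on $X$, and $\|P\|_{\infty,S}\le CE$ by (4.2). A univariate polynomial of degree $\nu$ that is bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^\nu\le3^\nu$ on the unit disc. Applying this in each variable proves (4.1). □

PROOF OF THEOREM 2.2. We use Lemma 4.1 with all $\nu_j$ equal to $\nu=\lfloor(N^{1/s}-1)/2\rfloor$ and all $\epsilon_j$ equal to $r=c\sqrt\nu$, where $c$ is small. Unused centers are placed anywhere. For large $N$, the condition on $\delta$ holds, and
$$\operatorname{dist}(p;\psi_w,\mathbb G(X))\le Ce^{-\nu/2},\qquad|w|_\infty\le r,\quad X\in\mathcal Q(Y,\delta).$$

Write $\psi_w=\sum_\alpha h_\alpha w^\alpha/\sqrt{\alpha!}$. By (3.6), the functions $h_\alpha$ with $|\alpha|\le M$ form an orthonormal basis of $W\Pi_M$. Let $1\le M\le r^2$. Cauchy's formula on the torus $|w_j|=\sqrt M$ represents $h_\alpha$ as an integral of $\psi_w$ against a measure of total variation $\sqrt{\alpha!}\,M^{-|\alpha|/2}\le1$. Hence $\operatorname{dist}(p;h_\alpha,\mathbb G(X))\le Ce^{-\nu/2}$, and all $L^q$ norms of $h_\alpha$, $1\le q\le\infty$, are at most $Ce^{sM/2}$.

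Expanding $P\in W\Pi_M$ in this basis and using Hölder's inequality, we get
$$\operatorname{dist}(p;P,\mathbb G(X))\le CM^se^{sM/2}e^{-\nu/2}\|P\|_p .$$
It remains to take $M$ to be a small multiple of $N^{1/s}$, and $P$ to be a best approximation to $f$ from $W\Pi_M$. □

PROOF OF COROLLARY 2.1. Theorem 2.2 shows that (b) implies (a). Assume (a), and let $0<\gamma<\beta$ and $0<\epsilon<1$. For large $M$, put $N=\lfloor M^{s(1-\epsilon)}\rfloor$. The assumption on $\delta_N$ gives $N^{1/s}\le n(N,\delta_N)\le M/A$. By (2.4),
$$\operatorname{dist}(p;f,W\Pi_M)=\mathcal O(N^{-\gamma/(2s)})=\mathcal O(M^{-\gamma(1-\epsilon)/2}).$$
This proves (b). □

PROOF OF THEOREM 2.3. We use Lemma 4.1 for a thin box, with
$$\nu_1=\lfloor3^{-s}n\rfloor,\quad\epsilon_1=r=c\sqrt n,\qquad\nu_j=\lfloor n/L\rfloor,\quad\epsilon_j=\sqrt\delta\quad(j\ge2),$$
where $c\le1/2$ is small. For large $N$, we have $r\ge1$ and $\nu_j\le\nu_1$. The number of points is at most $n\max(1,n/L)^{s-1}\le N$. Since $\sqrt\delta\le N^{-3}$, the condition of the lemma holds even with $\sqrt s\,\delta$ in place of $\delta$.

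Since $\log(1/\delta)\ge6L/7$, we have $(\sqrt\delta)^{\nu_j+1}\le e^{-3n/7}$ for $j\ge2$. Also, $3^{s\nu_1}\le3^{n/3}$ and $(\log3)/3<3/7$. Thus, if $c$ is small enough, the right hand side of (4.1) is at most
$$e^{Cr^2}\{2^{-s\nu_1}+s\,3^{n/3}e^{-3n/7}\}\le e^{-c_1n}.$$

Up to a unimodular factor, $e_{a+ib}$ is obtained from $e_{(i|b|,0,\dots,0)}$ by a rigid motion. We apply the same motion to $Y$; the factor $\sqrt s$ accounts for the rotation of the errors. We conclude that for every $z$ with $|\operatorname{Im}z|\le r$ there exists $Y$ such that
$$\operatorname{dist}(p;e_z,\mathbb G(X))\le e^{-c_1n},\qquad X\in\mathcal Q(Y,\delta). \tag{4.3}$$

To prove (a), let $z=(ir,0,\dots,0)$, and choose $g\in\mathbb G(X)$ with $\|g-e_z\|_p\le e^{-c_1n}$. Then $\|g\|_p\le C$. Since $\partial_1e_z=-2(x_1+ir)e_z$, for large $N$ we have
$$C\|\partial_1g\|_p\ge|\langle\partial_1g,e_z\rangle|=|\langle g,\partial_1e_z\rangle|\ge2r-Cre^{-c_1n}\ge r .$$

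To prove (b), note that $|\langle e_z,e_{z'}\rangle|=e^{-|z-z'|^2/2}$. Let $z_1,\dots,z_J$ be the points of a fixed lattice in $\mathbb C^s$ that satisfy $|z|\le r$. Then $cn^s\le J\le Cn^s$. We take the lattice so sparse that, in each row of $(\langle e_{z_i},e_{z_j}\rangle)$, the moduli of the off-diagonal entries add up to at most $1/2$.

We have $\mathcal R_n(p;e_{z_i})\le Ce^{-n/8}$. By (4.3) and the hypothesis, there are $v_i\in V$ with $\|v_i-e_{z_i}\|_p\le CBe^{-cn}$. For $N\ge N_0(s,B)$, the matrix $(\langle v_i,e_{z_j}\rangle)$ is therefore strictly diagonally dominant. Hence the $v_i$ are linearly independent, and $\dim V\ge J$. □

## 5 Other analytic networks

In this section, constants may depend on $\Phi$ and $\mathcal P$. Since we do not seek the exact power of $L$, a coefficient inequality suffices. We obtain it by estimating the distance of each neuron from the span of the others, a standard device in smoothed analysis (cf. [2]). We first recall two classical estimates, with their proofs.

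**Lemma 5.1** *Let $h$ be holomorphic, with $|h|\le1$, in a fixed complex neighborhood of $\mathcal P$.*

(a) *For $w\in\mathcal P$, we have $|\partial^\alpha h(w)|\le\alpha!\,C^{|\alpha|+1}\|h\|_{\infty,\mathcal P}^{1/2}$.*

(b) *If $\|h\|_{\infty,\mathcal P}\ge e^{-\tau}$, $\tau\ge1$ and $0<\gamma\le1/2$, then the set $\{w\in\mathcal P:|h(w)|<\gamma^{C\tau}\}$ has measure at most $\gamma$.*

PROOF. (a) For some fixed $\rho>1$, the Chebyshev coefficients of $h$ on $\mathcal P$ satisfy
$$|c_\beta|\le2^d\min(\|h\|_{\infty,\mathcal P},\rho^{-|\beta|})\le2^d\|h\|_{\infty,\mathcal P}^{1/2}\rho^{-|\beta|/2}.$$
So $|h|\le C\|h\|_{\infty,\mathcal P}^{1/2}$ on a smaller fixed neighborhood, and Cauchy's estimates apply.

(b) Let $|h|$ attain its maximum over $\mathcal P$ at $w^*$. For $w'\in\partial\mathcal P$, the function $H(t)=h(w^*+t(w'-w^*))$ is holomorphic on a fixed simply connected neighborhood of $[0,1]$. Map this neighborhood conformally onto the unit disc, sending $0$ to $0$. Fix a smaller concentric open disc that contains the image of $[0,1]$.

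By Jensen's formula, $H$ has $J\le C\tau$ zeros $t_i$ in the preimage of the smaller disc. After division by the corresponding Blaschke factors, Harnack's inequality gives
$$|H(t)|\ge e^{-C\tau}\prod_{i=1}^J|t-t_i|,\qquad0\le t\le1 .$$
By Pólya's theorem on monic polynomials, the product is at least $(\gamma'/4)^J$ outside a set of length at most $\gamma'$. We take $\gamma'=\gamma/(1+d\operatorname{vol}\mathcal P)$ and integrate in polar coordinates about $w^*$. □

PROOF OF THEOREM 2.4. Let $k=\lceil(s!N)^{1/s}\rceil$, so that $\binom{k+s}{s}>N$. By (2.5) and the Hahn–Banach theorem, there are functions $\theta_i$, biorthogonal to the $u_i$, with $\|\theta_i\|_{\infty,I}\le k^{A_0k}$.

Fix $j$, and condition on the points $w_l$, $l\ne j$. Some combination $\sum b_i\theta_i$ with $\max|b_i|=1$ annihilates all $\Phi(\cdot,w_l)$, $l\ne j$. Dividing it by $k^{Ck}$, we obtain $\theta$ with $\|\theta\|_{\infty,I}\le1$ such that
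$$h(w)=\int_I\theta(x)\Phi(x,w)\,dx$$
satisfies the hypothesis of Lemma 5.1. For some $i$, we have $|\partial^{\alpha_i}h(v_i)|\ge k^{-Ck}$. Part (a) of the lemma gives $\|h\|_{\infty,\mathcal P}\ge k^{-Ck}$. Part (b), with $\gamma=\delta^dN^{-2}$, then shows that
$$|h(w_j)|\ge\exp(-CN^{1/s}L^2)$$
with conditional probability at least $1-N^{-2}$.

The number $|h(w_j)|$ is a lower bound for the $L^1(I)$ distance of $\Phi(\cdot,w_j)$ from the span of the other neurons. Thus, with probability at least $1-1/N$, every $g=\sum a_j\Phi(\cdot,w_j)$ satisfies
$$\max_j|a_j|\le\exp(CN^{1/s}L^2)\|g\|_{1,I}.$$
By analyticity, each $\Phi(\cdot,w)$ is within $Ce^{-cM}$ of $\Pi_M$, uniformly on $I$ and in $w\in\mathcal P$. If $M$ is a sufficiently large multiple of $N^{1/s}L^2$, then every $g\in V$ is within $\frac12e^{-N^{1/s}}\|g\|_{p,I}$ of $\Pi_M$ in $L^p(I)$. We apply this to a best approximation $g$ to $f$, for which $\|g\|_{p,I}\le2\|f\|_{p,I}$. □

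We end by verifying (2.5) for the examples mentioned in Section 2. We use the fact that the coefficients of a polynomial of degree $k\ge1$ are at most $C^k$ times its $L^1$ norm on a fixed cube.

*Ridge networks.* Let $\Phi(x,(v,b))=\phi(v\cdot x+b)$ and $\mathcal P=\mathcal P'\times J$, where $0\in\mathcal P'$. As observed in [7],
$$\partial_v^\alpha\Phi(x,(0,b))=\phi^{(|\alpha|)}(b)\,x^\alpha .$$
So (2.5) holds if $\max_J|\phi^{(j)}|\ge c^{j+1}$ for all $j\ge0$. This is clear for the sine. For the logistic function and the hyperbolic tangent, $\phi^{(j)}$ is a polynomial in $\phi$ of degree $j+1$, with leading coefficient $\pm j!$. The required bound follows from Chebyshev's lower bound for monic polynomials on the interval $\phi(J)$.

*Radial networks.* Let $\Phi(x,w)=\phi(x-w)$, where $\phi(x)=e^{-|x|^2}$, or $\phi(x)=(1+|x|^2)^\mu$ with $\mu\in\mathbb R\setminus\{0,1,2,\dots\}$. Fix $w_0\in\mathcal P$, and let $u=\sum_{|\alpha|\le k}a_\alpha\partial^\alpha\phi$. Then $u$ equals $Pe^{-|x|^2}$ or $P(1+|x|^2)^{\mu-k}$, with $P\in\Pi_{2k}$. Estimating the coefficients of $P$, we get
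$$|u(x)|\le k^{Ck}(1+|x|)^C\|u\|_{1,I-w_0},\qquad x\in\mathbb R^s.$$
Away from the origin, $\hat\phi$ is smooth and has no zeros (see [14, Theorem 8.15] for the multiquadrics). Moreover, $\hat u=Q\hat\phi$, where $Q(\xi)=\sum a_\alpha(i\xi)^\alpha$. Fix a nonzero smooth function $\chi\ge0$ with compact support away from the origin. Testing $\hat u$ against $\bar Q\chi/\hat\phi$ gives
$$c^k\max|a_\alpha|^2\le\int|Q|^2\chi\le k^{Ck}\|u\|_{1,I-w_0}\max|a_\alpha| ,$$
which is (2.5).
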